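# A SHORT PROOF OF THE CONVERGENCE RATE FOR HIGH-DIMENSIONAL REGRESSION WITH BLOCKWISE IMPUTATION

Claude

*Autonomous unpublished manuscript*

*Abstract:* When several data sources are merged, whole blocks of covariates are often unobserved. Xue, Ma and Li (2025) estimate a sparse regression vector from such data by imputing the blocks and solving a Dantzig-type program. We give a short proof of their theorem on its rate of convergence. The proof uses one application of Bernstein's inequality and one elementary lemma, applied twice. It needs neither a restricted singular value inequality for the imputed design nor sample splitting, so it also covers the estimator as computed in practice. We state the imputation model as an explicit assumption, and show by examples that the theorem fails without it.

## 1. Introduction

Studies that combine imaging, genetic and clinical measurements rarely obtain every measurement from every subject. The subjects then fall into a few groups according to the sources they lack, and many of them may have no recorded outcome.

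We work with the linear model

$$y=X^\top\beta+\epsilon,\tag{1.1}$$

where $\beta\in\mathbb R^p$ has at most $s\ge1$ nonzero entries, and the noise $\epsilon$ is centered, sub-Gaussian and independent of $X$. Each sample has a label $\xi\in\{1,\dots,R\}$, and in Group $r$ only the covariates in a set $a(r)$ are observed. The data come from $n+N$ independent copies of $(X,y,\xi)$. The response is recorded for $n$ supervised samples and missing for $N$ unsupervised samples.

Theorem 1 of Xue, Ma and Li (2025), henceforth XML, states that their estimator has $\ell_2$ error of order $s^{1/2}\lambda$ and $\ell_1$ error of order $s\lambda$, where $\lambda\asymp\sqrt{\log p/n}+s\sqrt{\log p/(n+N)}$. The covariates may be missing completely at random (MCAR) or missing at random (MAR). Our aim is a simple proof of this result.

### 1.1 Related Works

Blockwise imputation and its estimating equations are due to Xue and Qu (2021). The only earlier proof of the above rate that we know of is that of XML. As their main text describes it, the proof splits the supervised samples and rests on a new restricted singular value inequality for the imputed design, together with further lemmas in a supplement. We have not consulted that supplement, and we use none of its results.

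Other estimators for blockwise missing data are analyzed by Yu et al. (2020), Song, Lin and Zhou (2024), and Long, Wu and Xia (2026). Risebrow and Berrett (2026) obtain minimax rates under MCAR using a different modification of the Dantzig selector.

Our tools are familiar. The cone argument comes from Candès and Tao (2007) and Bickel, Ritov and Tsybakov (2009). Comparing Gram matrices entry by entry follows van de Geer and Bühlmann (2009, Section 10.1); see Belloni et al. (2018) for general estimating equations. Bounding the effect of a design error through $\|\hat\beta\|_1\le\|\beta\|_1$ is an idea of Rosenbaum and Tsybakov (2010).

### 1.2 Main Contributions

Our proof never bounds the imputed design from below. Each imputed column lies within order $s^{1/2}\sqrt{\log p/(n+N)}$ of its ideal version in empirical norm, and both $\beta$ and its estimator have $\ell_1$ norm $O(s^{1/2})$. The product of these two quantities is the second term of $\lambda$. The entire imputation error is therefore absorbed by the tuning parameter. Since concentration is applied only to variables that involve no fitted coefficients, no sample splitting is needed.

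The estimator, tuning, range of $s$, rates and probability bound are those of XML. We list one assumption, (A0), that is not among their numbered conditions. It says that the imputation regressions are sparse, remain valid across groups, and can be learned from the group in which they are fitted. Section 4 shows that none of these three requirements can be deleted. We also relax their conditions (A2) and (A5).

### 1.3 Notation

Subscripts by index sets denote subvectors and submatrices. We write $\lambda_{\min}$ for the smallest singular value and $\|\cdot\|_{\rm op}$ for the largest. For a set $L$ of samples, let

$$\langle U,V\rangle_L=|L|^{-1}\sum_{i\in L}U_iV_i,\qquad \|U\|_L^2=\langle U,U\rangle_L .$$

Put $E_r=E(\,\cdot\mid\xi=r)$, $\Sigma=E(XX^\top)$ and $\Sigma_r=E_r(XX^\top)$. Constants hidden in $\lesssim$, $\asymp$ and $O(\cdot)$ do not depend on $(n,N,p,s)$.

## 2. Estimation by Blockwise Imputation

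### 2.1 The Imputation Step

For an incomplete Group $r$, call $(r,k)$ a *pair* if $a(r)^c\subseteq a(k)$ and $a(r)\cap a(k)\ne\emptyset$. For a complete Group $r$, the only pair with first entry $r$ is $(r,r)$. In the notation of XML, these are the pairs with $k\in\mathcal G(r)$. For a given pair, write

$$J=a(r,k)=a(r)\cap a(k),\qquad M=a(r)^c,\qquad\text{so that } a(k)=J\cup M.$$

Let $I_k$ be the samples of Group $k$ used for imputation, and let $L_r$ be the supervised samples of Group $r$ used for estimation. These sets may depend on the labels, but not otherwise on the data. They are allowed to overlap. For $l\in M$, the Dantzig selector is

$$\hat\gamma_l\in\arg\min_\gamma\|\gamma\|_1\quad\text{subject to}\quad\max_{j\in J}\big|\langle X_j,\,X_l-X_J^\top\gamma\rangle_{I_k}\big|\le\tau.\tag{2.1}$$

XML specify this selector by name, although their display omits the inner product with $X_j$. The imputed vector $\hat X$ for the pair has $\hat X_l=X_J^\top\hat\gamma_l$ for $l\in M$, and $\hat X_l=X_l$ otherwise.

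### 2.2 Estimating Equations and the Estimator

Each pair supplies the estimating functions

$$g^{rk}_l(b)=\langle\hat X_l,\;y-\hat X^\top b\rangle_{L_r},\qquad l\in a(k).$$

The estimator of XML is

$$\hat\beta\in\arg\min_b\|b\|_1\quad\text{subject to}\quad\max_{(r,k)}\|g^{rk}(b)\|_\infty\le\lambda.\tag{2.2}$$

We also need the population version of $\hat X$. Let $\Gamma=\Sigma_{JJ}^{-1}\Sigma_{JM}$, with columns $\gamma_l$. Define $Z$ by $Z_M=\Gamma^\top X_J$ and $Z_{a(r)}=X_{a(r)}$, and put $H^{rk}=E_r(ZZ^\top)$.

## 3. Theoretical Justifications

We begin with the conditions on the sampling scheme, the design and the coefficients.

**(A1)** The conditional law of $\xi$ given $(X,\epsilon)$ depends at most on the covariates observed in every group. The response is missing completely at random.

**(A2)** $R$ is fixed. With probability at least $1-p^{-c}$, we have $|L_r|\ge c_1n$ and $|I_r|\ge c_1(n+N)$ for all $r$.

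**(A3)** $X$ is a centered random vector with bounded sub-Gaussian norm, and the eigenvalues of $\Sigma$ lie in $[C^{-1},C]$.

**(A4)** $\|\beta\|_2\le C$.

These follow from the conditions with the same labels in XML, whether or not a fixed fraction of the supervised samples is reserved for imputation. For the imputation model, we assume

**(A0)** For every pair with $M\neq\emptyset$:

- (i) each $\gamma_l$ has at most $s$ nonzero entries;
- (ii) $E(X_M\mid X_J)=\Gamma^\top X_J$, unless $\xi$ is independent of $X$;
- (iii) $\lambda_{\min}\{(\Sigma_k)_{JJ}\}\ge C^{-1}$.

To control the imputation step, XML impose sparsity on the regression of each covariate on all the others. Part (i) places it on the regressions that are actually fitted. Part (ii) is the linear assumption of their Remark 3, which we do not need under MCAR.

Part (iii) is automatic under MCAR. Up to the value of $C$, it is also automatic for Gaussian $X$. Indeed, for a unit vector $u$ and a small constant $t$, we then have $P(|u^\top X|\le t)\le P(\xi=k)/2$, so that $E_k(u^\top X)^2\ge t^2/2$.

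For identification, let $X^{(k)}$ be $X$ with $X_M$ replaced by $E(X_M\mid X_J)$, and let $\Sigma^{(r,k)}=E[1\{\xi=r\}X^{(k)}X^{(k)\top}]$. The condition of XML is

**(A5)** There are pairs $(r,k_1)$ and $(r,k_2)$ with $a(k_1)\cup a(k_2)=\{1,\dots,p\}$, and a constant $c_0>0$, such that for $k=k_1,k_2$,

$$\lambda_{\min}\big(\Sigma^{(r,k)}_{a(k),a(k)}\big)\ge7c_0,\qquad\big\|\Sigma^{(r,k)}_{a(k),a(k)^c}\big\|_{\rm op}\le c_0.$$

A weaker condition is enough.

**(A5′)** There are a constant $\kappa>0$, a bounded number $m$ of pairs $(r_t,k_t)$, possibly repeated, and sets $T_t\subseteq a(k_t)$ such that

$$\sum_{t=1}^m u_{T_t}^\top(H^{r_tk_t}u)_{T_t}\ge\kappa\|u\|_2^2\qquad\text{for all }u\in\mathbb R^p.$$

**Theorem 1.** *Assume (A0)–(A4), either (A5) or (A5′), and $s\ll\sqrt{n/\log p}$. Take*

$$\tau\asymp\sqrt{\frac{\log p}{n+N}},\qquad\lambda\asymp\sqrt{\frac{\log p}{n}}+s\sqrt{\frac{\log p}{n+N}},$$

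*with sufficiently large constant factors, chosen first for $\tau$ and then for $\lambda$. There is a constant $c'>0$ such that, for large $(n,p)$ and with probability at least $1-p^{-c'}$, the programs (2.1) and (2.2) are feasible and every solution satisfies*

$$\|\hat\beta-\beta\|_2\lesssim s^{1/2}\lambda,\qquad\|\hat\beta-\beta\|_1\lesssim s\lambda.$$

We make three comments. Firstly, the theorem covers both the split-sample estimator in the theory of XML and the full-sample estimator in their computations. Secondly, their condition $s\ll(n+N)/\log p$ is redundant, and $\log p\ll N$ is not needed.

Thirdly, the relaxation of (A2) and (A5) matters. If the conditional means are linear and $M\ne\emptyset$, then $X^{(k)}_{a(k)}=(X_J,\Gamma^\top X_J)$ has a singular second moment matrix. In that case (A5) requires a complete group, which the bound $|a(r)|/p\le C_2<1$ in (A2) of XML excludes. Our (A2) allows complete groups. Moreover, (A5′) can hold with no complete group, as part (a) of the next proposition shows.

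**Proposition 1.** *Under (A0)–(A4), condition (A5′) holds in each of the following cases.*

*(a) The sets $a(r,k)$ cover $\{1,\dots,p\}$, and $\|\Sigma_r-\Sigma\|_{\rm op}\le\lambda_{\min}(\Sigma)/(2R)$ for all $r$. The latter bound is automatic under MCAR.*

*(b) Condition (A5) holds.*

Theorem 1 is proved under (A5′) in Section S1, and Proposition 1 is proved in Section S2.

## 4. Counterexamples

This section explains the form of our statement and is not used in its proof. We start from the following design. There are four sources $O,B_1,B_2,B_3$, and Group $r\in\{1,2,3\}$ lacks $B_r$. Let

$$X_O=(W,V,U),\qquad X_{B_1}=WV,$$

where the scalar $W$ and all coordinates of $V,U,X_{B_2},X_{B_3}\in\mathbb R^q$ are independent random signs. Then $X$ is sub-Gaussian and $\Sigma=I$. Unless stated otherwise, $\xi$ is uniform and independent of $X$, $\epsilon\sim N(0,1)$, and $N=n$. We let $p\to\infty$ with $p\le\log n$, and take the tuning constants large, as in Theorem 1.

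**Setting 1.** Given $X$, the three labels have probabilities $(2+W)/6$, $(2-W)/6$ and $1/3$. Take $y=WV_1+\epsilon$ and $s=1$.

**Setting 2.** Let $q=\nu^4$ and $s=2\nu$. Form a complete $\nu$-ary tree of depth four whose leaves are the coordinates of $U$ and whose other nodes are coordinates in $B_2$. Working upward, add to each non-leaf variable $\varrho\nu^{-1/2}$ times the sum of its children, where $\varrho=1/20$. Let $\beta$ equal $1$ at the root, $s^{-1/2}$ at $s-1$ coordinates of $O$, and $0$ elsewhere.

**Setting 3.** Delete $B_1$, so that Group 1 is complete. Add $U_1-U_2$ to one variable $X_j$ with $j\in B_2$, and take $y=X_j+\epsilon$ and $s=2$. Let $\xi=1$ with probability $1/3$, independently of $X$. Otherwise, let $\xi=3$ if $U_1=U_2$, and $\xi=2$ if not.

**Setting 4.** Take $\beta=0$ and $N=n^2$.

**Proposition 2.**

*(a) Settings 1, 2 and 3 satisfy the assumptions of Theorem 1 except for (A0)(ii), (A0)(i) and (A0)(iii), respectively. In each of them the conclusion fails with probability tending to one. Settings 1 and 2 also satisfy (A1)–(A5) exactly as printed in XML.*

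*(b) Setting 4 satisfies (A0) and the assumptions of Theorem 2 of XML. For $j\in O$, the standardized debiased estimator in that theorem does not converge to $N(0,1)$.*

The proof is in Section S3.

## 5. Discussion

The proof uses the fitted imputations only through the empirical norm bound (S.3). Any imputation method satisfying that bound gives the same rate.

We have not reproved the asymptotic normality result, Theorem 2 of XML, because by Proposition 2(b) it needs to be amended. Different imputations of one sample share the same noise $\epsilon$, and the variance in that theorem omits the resulting covariances. Long, Wu and Xia (2026) account for a similar dependence for their own estimator by aggregating the contributions of each sample. Whether this yields valid inference after blockwise imputation is left open.

## Supplementary Material

### S1. Proof of Theorem 1 under (A5′)

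We use one outside result, Bernstein's inequality for products (Vershynin, 2018, Lemma 2.7.7 and Corollary 2.8.3). If $L$ indexes independent copies of $(U,V)$, and $U$ and $V$ have bounded sub-Gaussian norms, then for some $c>0$ depending only on those bounds,

$$P\big\{|\langle U,V\rangle_L-E(UV)|>t\big\}\le2\exp(-c|L|t^2),\qquad0<t\le1.$$

**Lemma 1.** *Let $\theta$ have at most $s$ nonzero entries, and let $\|\theta+d\|_1\le\|\theta\|_1$. Then $\|d\|_1\le2s^{1/2}\|d\|_2$. If also*

$$\kappa\|d\|_2^2\le\alpha\|d\|_1+\delta\|d\|_1^2$$

*for positive $\kappa,\alpha,\delta$ with $8s\delta\le\kappa$, then $\|d\|_2\le4s^{1/2}\alpha/\kappa$.*

*Proof.* Let $S$ be the support of $\theta$. The triangle inequality gives $\|d_{S^c}\|_1\le\|d_S\|_1$, so $\|d\|_1\le2\|d_S\|_1\le2s^{1/2}\|d\|_2$. Substituting this in the display gives $\kappa\|d\|_2^2\le2s^{1/2}\alpha\|d\|_2+(\kappa/2)\|d\|_2^2$. ∎

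**Step 1: moments.** Fix a pair $(r,k)$, and put

$$\eta=y-Z^\top\beta=\epsilon+(X_M-Z_M)^\top\beta_M.$$

In every group, $X_M-Z_M$ is orthogonal to $X_J$. Under MCAR, this is the definition of $\Gamma$. Otherwise it follows from (A0)(ii), because the label probabilities are functions of $X_J$ by (A1). Also, $\epsilon$ is independent of $(X,\xi)$, and $Z_{a(k)}$ is linear in $X_J$. Hence

$$E_k\{X_J(X_M-Z_M)^\top\}=0,\qquad E_r(Z_{a(k)}\,\eta)=0.\tag{S.1}$$

Let $\mathcal F=\{y,\eta,X_1,\dots,X_p,Z_1,\dots,Z_p\}$. Since $\|\Gamma\|_{\rm op}\le C^2$ and $\|\beta\|_2\le C$, these variables have bounded sub-Gaussian norms. This remains true within each group, because (A2) gives $P(\xi=r)\ge c_1(1-p^{-c})$ for all $r$.

Condition on labels for which the bounds in (A2) hold. For a large constant $K$, set

$$\delta_0=K\sqrt{\log p/(n+N)},\qquad\delta=K\sqrt{\log p/n}.$$

Apply Bernstein's inequality with a union bound over $O(p^2)$ events. With probability at least $1-p^{-1}$, for all pairs and all $U,V\in\mathcal F$,

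$$|\langle U,V\rangle_{I_k}-E_k(UV)|\le\delta_0,\qquad|\langle U,V\rangle_{L_r}-E_r(UV)|\le\delta.\tag{S.2}$$

Thus (S.2) has unconditional probability at least $1-p^{-c}-p^{-1}$. The rest of the proof is deterministic on this event. Take $\tau\asymp\delta_0$ with $\tau\ge2\delta_0$, and note that $s\tau\lesssim s\delta\to0$.

**Step 2: the imputed columns.** Fix $l\in M$. By (S.1) and (S.2), $\gamma_l$ is feasible in (2.1), so $\|\hat\gamma_l\|_1\le\|\gamma_l\|_1$. Put $d=\hat\gamma_l-\gamma_l$. Subtracting the two constraints gives $|\langle X_j,X_J^\top d\rangle_{I_k}|\le2\tau$ for all $j\in J$. By (A0)(iii) and (S.2),

$$C^{-1}\|d\|_2^2\le\|X_J^\top d\|_{I_k}^2+\delta_0\|d\|_1^2\le2\tau\|d\|_1+\delta_0\|d\|_1^2.$$

By (A0)(i), Lemma 1 applies and gives $\|d\|_1^2\le4s\|d\|_2^2$ and $\|d\|_2\lesssim s^{1/2}\tau$. Using (S.2) on $L_r$, we obtain

$$\|\hat X_l-Z_l\|_{L_r}^2\le d^\top(\Sigma_r)_{JJ}\,d+\delta\|d\|_1^2\lesssim(1+s\delta)\|d\|_2^2\lesssim s\tau^2.\tag{S.3}$$

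For $l\notin M$, the left side is zero.

**Step 3: the estimating functions.** By (S.2) and (S.3), the variables $y$, $Z_l$ and $\hat X_l$ are bounded in $\|\cdot\|_{L_r}$. The Cauchy–Schwarz inequality and (S.3) then give, for all $l$ and $j$,

$$|\langle\hat X_l-Z_l,\,y\rangle_{L_r}|+|\langle\hat X_l,\hat X_j\rangle_{L_r}-\langle Z_l,Z_j\rangle_{L_r}|\lesssim s^{1/2}\tau.$$

Let $b$ satisfy $\|b\|_1\le\|\beta\|_1$. Since $\|\beta\|_1\le Cs^{1/2}$, for $l\in a(k)$ we have

$$g_l^{rk}(b)=\langle Z_l,\,y-Z^\top b\rangle_{L_r}+O(s\tau)=\langle Z_l,\eta\rangle_{L_r}-\langle Z_l,\,Z^\top(b-\beta)\rangle_{L_r}+O(s\tau).$$

By (S.1) and (S.2), there is therefore a constant $K'$ such that, for all such $b$,

$$\big\|g^{rk}(b)+\{H^{rk}(b-\beta)\}_{a(k)}\big\|_\infty\le\delta+K's\tau+\delta\|b-\beta\|_1.\tag{S.4}$$

**Step 4: the estimator.** Choose the constant factor in $\lambda$ so that $\lambda\ge\delta+K's\tau$. At $b=\beta$, (S.4) shows that $\beta$ is feasible in (2.2). Hence $\|\hat\beta\|_1\le\|\beta\|_1$, and (S.4) also applies at $b=\hat\beta$. With $\Delta=\hat\beta-\beta$, it gives

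$$\|(H^{rk}\Delta)_{a(k)}\|_\infty\le2\lambda+\delta\|\Delta\|_1$$

for every pair. By (A5′) and Hölder's inequality,

$$\kappa\|\Delta\|_2^2\le2m\lambda\|\Delta\|_1+m\delta\|\Delta\|_1^2.$$

Lemma 1 now yields $\|\Delta\|_2\le8ms^{1/2}\lambda/\kappa$ and $\|\Delta\|_1\le16ms\lambda/\kappa$. ∎

### S2. Proof of Proposition 1

(a) By the orthogonality in Step 1, $H^{rk}$ and $\Sigma_r$ have the same rows indexed by $a(r,k)$. Partition $\{1,\dots,p\}$ into $m\le R^2$ sets $T_t\subseteq a(r_t,k_t)$. Since $\sum_t\|u_{T_t}\|_2\le R\|u\|_2$, the sum in (A5′) equals

$$u^\top\Sigma u+\sum_tu_{T_t}^\top\{(\Sigma_{r_t}-\Sigma)u\}_{T_t}\ge\tfrac12\lambda_{\min}(\Sigma)\|u\|_2^2.$$

(b) Under MCAR, it suffices by (a) to check that the sets $a(r,k)$ cover. This is clear if some group is complete. Otherwise, the groups in (A5) satisfy $\emptyset\ne a(r)^c\subseteq a(k_1)\cap a(k_2)$ and $a(k_1)^c\subseteq a(k_2)$. Then $(k_1,k_2)$ is a pair, and $a(r,k_1)$, $a(r,k_2)$ and $a(k_1,k_2)$ cover.

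If MCAR fails, (A0)(ii) gives $\Sigma^{(r,k)}=P(\xi=r)H^{rk}$. For $k=k_1,k_2$ and $T=a(k)$, (A5) implies

$$u_T^\top(\Sigma^{(r,k)}u)_T\ge7c_0\|u_T\|_2^2-c_0\|u_T\|_2\|u_{T^c}\|_2\ge7c_0\|u_T\|_2^2-\tfrac12c_0\|u\|_2^2.$$

Adding the two inequalities gives (A5′) with $\kappa=6c_0$. ∎

### S3. Proof of Proposition 2

Statements about sample quantities below hold with probability tending to one.

**The assumptions.** In Settings 1, 2 and 4, $X_{B_1}$ is a function of $X_O$, so $X^{(k)}=X$ for the pairs $(1,2)$ and $(1,3)$. In Settings 1 and 4, we have $\Sigma=I$ and $\Sigma^{(1,k)}\succeq I/6$, and the off-diagonal blocks in (A5) vanish.

In Setting 2, the modification multiplies the original covariate vector by $(I-\varrho A)^{-1}$. Here $A$ has entry $\nu^{-1/2}$ at each (parent, child) position, so $\|A\|_{\rm op}=1$. Hence $\|\Sigma-I\|_{\rm op}\le1/8$, and (A5) holds with $c_0=1/24$. Each row of $\Sigma^{-1}=(I-\varrho A)^\top(I-\varrho A)$ has at most $2\nu=s$ nonzero off-diagonal entries, namely at the parent, children and siblings. This is the sparsity that XML require.

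In Setting 3, (A5) holds with $r=k_1=k_2=1$. The remaining assumptions in part (a) follow directly from the definitions.

**Settings 1 and 3.** In Setting 1, take the pair $(1,3)$ and $X_l=V_1$. In Setting 3, take the pair $(2,3)$ and $X_l=U_1$. In both cases $E_3(X_JX_M^\top)=0$, so zero is feasible in (2.1) and all imputed values vanish. Consequently, $g^{rk}_l(\beta)$ converges in probability to $E_1(W)=1/2$ in Setting 1, and to $2$ in Setting 3.

The entries of $\hat X$ lie in $[-1,1]$, so $|g^{rk}_l(b)-g^{rk}_l(\beta)|\le\|b-\beta\|_1$. Any feasible $b$ therefore has $\|b-\beta\|_1\ge1/4$, whereas $s\lambda\to0$.

**Setting 2.** Take the pair $(2,3)$, and let $l$ be the root. Then $\Sigma_{JJ}=I$ and $\gamma_l=\varrho^4\nu^{-2}\mathbf 1$, where $\mathbf 1$ is the indicator vector of the leaves. The vector $\gamma_l-(\tau/2)\mathbf 1$ is nonnegative, and it is feasible in (2.1) by Bernstein's inequality. Thus $\mathbf 1^\top\hat\gamma_l\le\|\hat\gamma_l\|_1\le\mathbf 1^\top\gamma_l-\nu^4\tau/2$, which gives

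$$\gamma_l^\top(\gamma_l-\hat\gamma_l)\ge\varrho^4\nu^2\tau/2.$$

Here (S.2) holds with $\delta\asymp\tau$, and $p^2\tau\to0$. The empirical Gram matrix of $X_J$ therefore tends to $I$ in operator norm, and (2.1) gives $\|\hat\gamma_j-\gamma_j\|_2\lesssim p^{1/2}\tau$ for all $j\in M$. Expanding and using (S.1), we find

$$g^{23}_l(\beta)=\big\langle X_J^\top\hat\gamma_l,\;\eta+X_J^\top(\gamma_l-\hat\gamma_l)\big\rangle_{L_2}=\gamma_l^\top(\gamma_l-\hat\gamma_l)+O(\tau)\gtrsim s^2\tau.$$

The gradient of the affine function $g^{23}_l$ is within $o(1)$ of a row of $-H^{23}$ in Euclidean norm, so it is bounded. Since $\lambda\asymp s\tau$ and $s\to\infty$, any feasible $b$ has $\|b-\beta\|_2\gtrsim s\lambda\gg s^{1/2}\lambda$.

**Setting 4.** The additional condition (A6) of XML bounds the smallest singular value of a population Jacobian from below. Here that Jacobian stacks the rows of $I$ indexed by the sets $a(r,k)$. These sets cover, so (A6) holds. The growth conditions of their Theorem 2 hold because $N=n^2$ and $p\le\log n$.

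Zero is feasible in (2.1) and (2.2), so all imputed values vanish and $\hat\beta=0$. Write $n$ for the number of samples entering the estimating equations. The projection vector $\hat v$ of XML minimizes

$$Q(v)=\sum_{(r,k)}\frac{n^2}{|L_r|}\|v_{rk}^\top X_J\|_{L_r}^2\quad\text{subject to}\quad\max_l\Big|\sum_{(r,k)}\langle v_{rk}^\top X_J,\hat X_l\rangle_{L_r}-1\{l=j\}\Big|\le\lambda',$$

where $\lambda'\asymp\sqrt{\log p/n}$. Their statistic is $n\tilde\beta_j/s_j$, where $s_j^2=Q(\hat v)$ and $\tilde\beta_j$ solves

$$\sum_{(r,k)}\langle\hat v_{rk}^\top X_J,\;y-\tilde\beta_jX_j\rangle_{L_r}=0.$$

There are six pairs, and the choice $v_{rk}^\top X_J=X_j/6$ is feasible by Bernstein's inequality. Hence $s_j^2\le\{1+o_P(1)\}n/2$.

On the other hand, $\tilde\beta_j=\sum_iw_i\epsilon_i/\sum_iw_iX_{ij}$, with weights determined by the covariates and labels. Given these, the ratio is centered normal. Its variance is at least $1/n$ by the Cauchy–Schwarz inequality, since $X_{ij}^2=1$. The statistic thus agrees, with probability tending to one, with a conditionally normal variable of mean zero and variance at least $2-o_P(1)$. It cannot converge to $N(0,1)$. ∎
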